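# When Rough Data Hides the Kernel: A Sharp Observation Threshold for Kernel Recovery in Integral Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rough inputs are known to improve the recovery of a kernel in an integral operator. We ask how much of each output must be observed for this to remain true. For a convolution kernel supported on $S$, probed by $M$ Gaussian Fourier series and observed on a window $\Omega$, we find a sharp transition at $M|\Omega|=|S|$, in every dimension and for domains of general shape. Above it, inputs with spectral decay exponent $\alpha$ almost surely give the full small-noise minimax rate $\sigma^{4\beta/(2\beta+2\alpha+d)}$ on the Sobolev ball of order $\beta$, up to a subpolynomial factor in one borderline configuration. Below it, the kernel is identifiable if and only if the inputs are quasi-analytic. In that regime no choice of bounded inputs beats the rate $(\log 1/\sigma)^{-2\beta}$, and analytic inputs attain it. The same threshold governs the one-dimensional nonlocal diffusion operator.

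## 1 Introduction

Nonlocal mechanics and system identification both require estimating a kernel $\phi$ from noisy responses of an operator

$$R_\phi[u](x)=\int_S\phi(s)\,g[u](x,s)\,ds,\qquad x\in\Omega,$$

to known inputs $u_1,\dots,u_M$. Wang, Lu and Yu [16] study this problem for fixed $M$ and noise level $\sigma\to0$. Their inputs are random Fourier series with amplitudes $k^{-\alpha}$. For convolution they show that the population normal operator has eigenvalues of order $k^{-2\alpha}$, so roughening the data helps until the regularization saturates.

In that calculation the window $\Omega$ contributes only a constant factor. With $M$ fixed, however, the window limits what can be learned, because a rough output cannot be extrapolated beyond the region where it is measured. This leads to our question: *how large must the observation window be for rough data to help, and which data should be used when it is smaller?*

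**Related work.** The benefit of rough training data for learning linear operators was established in [5]. For kernels in operators, Lu, An and Yu [12] describe the function space of identifiability through the normal operator. The small-noise rates in [10, 16] apply to kernels in that space, under assumptions on the spectrum and eigenbasis of the empirical operator. They do not decide when that space contains all kernels. The minimax rates in [17] and, most recently, [11] are taken as $M\to\infty$, where the transition studied here disappears. Boullé et al. [3] prove a zero-one law for identifying finitely many coefficients from one input. The non-asymptotic bounds for discrete impulse responses in [6] do not locate a sharp threshold.

The count behind the condition $M|\Omega|\ge|S|$ goes back to Landau's density theorem [9]. The closest result of this type is the vector version of Barhoumi, Komornik and Mehrenberger [2], where the necessary observation length is divided by the number of components. These are necessary conditions for uniform inequalities. We need the converse for Gaussian data, for which such inequalities fail. We also need exact null vectors below the threshold.

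**Main results.** Table 1 summarizes Theorems 3.1 and 3.2. Here $\mathcal R$ is the minimax mean-squared error on the unit ball of $H^\beta(S)$, conditional on the inputs.

*Table 1. The two regimes.*

| Input amplitudes | $M\lvert\Omega\rvert<\lvert S\rvert$ | $M\lvert\Omega\rvert>\lvert S\rvert$ |
|---|---|---|
| rough, $\lvert k\rvert^{-\alpha}$ | not identifiable, $\mathcal R\asymp1$ | $\mathcal R\asymp\sigma^{4\beta/(2\beta+2\alpha+d)}$ |
| analytic, $e^{-\tau\lvert k\rvert}$ | $\mathcal R\asymp(\log1/\sigma)^{-2\beta}$, optimal among all inputs | $\mathcal R\asymp(\log1/\sigma)^{-2\beta}$ |

**Contributions.**

(1) We characterize almost sure identifiability whenever $M|\Omega|\ne|S|$. Only the two volumes and the quasi-analyticity of the inputs matter.

(2) We determine the minimax rates on both sides of the threshold, with no assumption on the empirical operator. Arbitrarily slight oversampling already gives the full rate.

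(3) We prove a weighted observability inequality for random convolutions. Its main ingredient is a determinant bound in which the threshold appears as the integrability condition in a Brascamp–Lieb inequality.

**Notation.** Table 2 lists the main symbols. We write $\|\cdot\|_G$ for the $L^2(G)$ norm and $\Pi_N$ for the projection onto frequencies $|k|\le N$. In almost sure statements, constants may depend on the realized inputs.

*Table 2. Notation.*

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $S,\ \Omega$ | kernel support, window | $a_k,\ X_k$ | input amplitudes, Gaussian coefficients |
| $M,\ \sigma$ | number of inputs, noise level | $\omega,\ \alpha$ | decay profile, decay exponent |
| $\mathcal A$ | forward operator | $\beta$ | kernel smoothness |
| $e_k,\ \hat f(k)$ | $e^{2\pi ik\cdot x}$, Fourier coefficient | $\mathcal R(\sigma)$ | conditional minimax risk |

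Section 2 sets up the model and states the key inequality. Section 3 gives the main theorems, Section 4 applies them to the two operators of [16], and Section 5 lists open questions. The proofs are in the appendices.

## 2 Mathematical framework

### 2.1 Problem setting

We normalize the period of the inputs to one and work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A set is *short* if it lies in a closed axis-parallel cube of side less than one. Kernels are extended by zero outside $S$.

**Assumption 2.1 (Geometry).** The window $\Omega$ is a short Lipschitz domain. Either $S$ is a short Lipschitz domain, or $d=1$ and $S=(0,1)$. In the second case, called *aligned*, kernels are required to have mean zero.

The aligned case is the setting of [16], where the input period equals the length of $S$ and constants are invisible. We observe

$$\mathbf b=\mathcal A\phi+\sigma\dot{\mathbf W},\qquad \mathcal A\phi=\big((u_m*\phi)|_\Omega\big)_{m=1}^M,$$

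where $\dot{\mathbf W}$ is white noise on $L^2(\Omega;\mathbb R^M)$, independent of the inputs. For $\beta>0$, let $\mathcal F^\beta$ be the set of real kernels with $\|\phi\|_{H^\beta(S)}\le1$, and put

$$\mathcal R(\sigma)=\inf_{\tilde\phi}\ \sup_{\phi\in\mathcal F^\beta}\mathbb E\big[\|\tilde\phi-\phi\|_S^2\ \big|\ u_1,\dots,u_M\big].$$

### 2.2 Input data and roughness

**Assumption 2.2 (Inputs).** The inputs are

$$u_m=\sum_{k\ne0}a_kX_{m,k}e_k,\qquad a_{-k}=\overline{a_k},\quad X_{m,-k}=\overline{X_{m,k}}.$$

Apart from this symmetry, the vectors $X_k=(X_{m,k})_{m\le M}$ are independent. They are either all standard complex Gaussian (*stationary inputs*) or all standard real Gaussian (*fixed-phase inputs*). The amplitudes satisfy $|a_k|\asymp e^{-\omega(|k|)}$, where $\omega$ is continuous and concave, $\omega(0)=0$, and $\omega(t)\ge c\log(1+t)$ for some $c>0$.

Such an $\omega$ is increasing and subadditive. The inputs have *exponent* $\alpha>0$ if $\omega(t)=\alpha\log(1+t)$, and they are *analytic* if $\omega(t)=\tau t$. They are *quasi-analytic* if

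$$\int_1^\infty\frac{\omega(t)}{t^2}\,dt=\infty .$$

For stationary inputs, $\mathbb E\|u_m*\phi\|_\Omega^2=|\Omega|\sum_{k\neq0}|a_k|^2|\hat\phi(k)|^2$. The population operator is therefore injective for every window, and it depends on $\Omega$ only through a scalar factor.

### 2.3 From the window to the Fourier coefficients

Set $a_0=0$ and $X_0=0$, and define

$$Uf=\sum_k a_kX_k\hat f(k)e_k .$$

This operator is almost surely bounded on $L^2$, and $\mathcal A\phi=U\phi|_\Omega$. On the whole torus, $\hat f(k)$ is recovered from $Uf$ with noise amplification of order $|a_k|^{-1}$. The next lemma says that a large enough window costs only a further factor that is bounded in mean square over $k$. We need it for the adjoint as well.

**Lemma 2.3 (Window inequality).** *Suppose the inputs are not quasi-analytic, and put $\varpi(t)=\omega(t)+(d+1)\log(1+t)$. Let $(V,p,q)$ be $(U,1,M)$ or $(U^*,M,1)$. Let $E\subset\mathbb T^d$ be compact and $F\subset\mathbb T^d$ open, with*

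$$q|F|>p|E|,$$

*and assume that $E$ is short or that $d=1$ and $E=\mathbb T$. Almost surely there are a finite set $B\ni0$ and Hilbert–Schmidt operators $Q_k$ on $L^2(F;\mathbb C^q)$, $k\notin B$, such that*

$$\sum_k e^{-2\varpi(|k|/N)}(1+|X_k|)^2|\hat f(k)|^2\le\sum_{k\notin B}\frac{e^{-2\varpi(|k|/N)}}{|a_k|^2}\,\|Q_k(Vf|_F)\|^2+C\sum_{k\in B}|\hat f(k)|^2\tag{2.1}$$

*for all $N\ge1$ and all finite $\mathbb C^p$-valued measures $f$ on $E$ with $Vf\in L^2$. Moreover,*

$$\sum_{k\notin B,\ |k|\le n}\|Q_k\|_{\rm HS}^2\le Cn^{d+\epsilon},\qquad n\ge1.\tag{2.2}$$

*Here $\epsilon=0$, unless $E=\mathbb T$, $M=2$ and the inputs have fixed phases. In that case every $\epsilon\in(0,1)$ is allowed.*

The proof is in Appendix A. Taking $N=1$ and summing over dyadic shells with (2.2) gives

$$\sum_ke^{-2\varpi(|k|)}(1+|X_k|)^2|\hat f(k)|^2\le C\|Vf\|_F^2+C\sum_{k\in B}|\hat f(k)|^2.\tag{2.3}$$

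## 3 Identifiability and convergence in the small-noise limit

We first decide when noiseless data determine the kernel.

**Theorem 3.1 (Identifiability).** *Under Assumptions 2.1 and 2.2, the following hold almost surely.*

*(i) If $M|\Omega|>|S|$, or if the inputs are quasi-analytic, then $\mathcal A$ is injective on square-integrable kernels.*

*(ii) If $M|\Omega|<|S|$ and the inputs are not quasi-analytic, then $\ker\mathcal A\cap C_c^\infty(S)$ is infinite-dimensional.*

Infinite smoothness of the inputs is thus not enough below the threshold. For example, amplitudes $e^{-|k|^\theta}$ with $0<\theta<1$ leave infinitely many independent smooth kernels invisible. The next theorem gives the rates.

**Theorem 3.2 (Small-noise minimax rates).** *Under Assumptions 2.1 and 2.2, statements (i)–(iii) hold almost surely as $\sigma\to0$.*

*(i) If $M|\Omega|>|S|$ and the inputs have exponent $\alpha$, then*

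$$\mathcal R(\sigma)\asymp\sigma^{\frac{4\beta}{2\beta+2\alpha+d}}.$$

*In the aligned case with $M=2$ fixed-phase inputs, the upper bound carries an extra factor $\sigma^{-o(1)}$.*

*(ii) If $M|\Omega|<|S|$ and the inputs are not quasi-analytic, then $\mathcal R(\sigma)\asymp1$.*

*(iii) For analytic inputs and any $M$ and $\Omega$, $\mathcal R(\sigma)\asymp(\log1/\sigma)^{-2\beta}$.*

*(iv) Let $M|\Omega|<|S|$, and replace Assumption 2.2 by arbitrary real periodic inputs with $\sup_{m,k}|\hat u_m(k)|\le A$. Then*

$$\mathcal R(\sigma)\ge c\,\big(\log(2+A/\sigma)\big)^{-2\beta},$$

*where $c>0$ depends only on $S,\Omega,M,\beta$.*

The proofs are in Appendices B and C. The ranking of the data reverses at the threshold. In the *over-observed regime* $M|\Omega|>|S|$, every decrease of $\alpha$ improves the rate. In the *under-observed regime* $M|\Omega|<|S|$, inputs of any finite exponent admit no uniformly consistent estimator, and analytic inputs are rate-optimal. By (iv), this optimality holds even against inputs designed for the given noise level.

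**Remark 3.3 (Role of the estimator).** The over-rough regime of [16] comes from saturation of the Tikhonov filter, and it moves when the penalty changes. The transition here concerns all estimators. The rate in (i) is attained by weighted least squares constrained to $\mathcal F^\beta$, with weights computed from the inputs.

## 4 Two representative operators

### 4.1 Convolution with aligned inputs

The data model of [16] has $S=(0,\delta)$, $\Omega=(0,L)$ and

$$u(x)=\sum_{k\ge1}X_kk^{-\alpha}\big(\cos(2\pi kx/\delta)+\sin(2\pi kx/\delta)\big).$$

After rescaling, this is the aligned fixed-phase case with $a_k=\frac{1-i}2k^{-\alpha}$ for $k>0$. For $L<\delta$ the threshold is $ML=\delta$. Above it, the minimax exponent equals the under-rough exponent $4\beta/(2\beta+\gamma+1)$ of [16], with $\gamma=2\alpha$.

For instance, if $L=\delta/10$, nine inputs leave an infinite-dimensional null space, while eleven give the full rate. The shift-factorized operators of [16] with nonvanishing symbol are covered by absorbing the symbol into $a_k$.

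### 4.2 The nonlocal operator

Let $d=1$ and

$$R_\phi[u](x)=\int_0^\delta\phi(s)\big(u(x+s)+u(x-s)-2u(x)\big)\,ds .$$

This is a convolution over an interval of length $2\delta$, but its symmetry halves the required window.

**Corollary 4.1.** *Let $\delta<1/2$, let $\Omega$ be an interval of length $L<1$, and take stationary inputs of exponent $\alpha>1/2$. The following hold almost surely. If $ML>\delta$, the forward operator is injective and $\mathcal R(\sigma)\asymp\sigma^{4\beta/(2\beta+2\alpha+1)}$. If $ML<\delta$, its null space contains an infinite-dimensional subspace of $C_c^\infty(0,\delta)$, and $\mathcal R(\sigma)\asymp1$.*

The proof is in Appendix D.

## 5 Discussion and conclusion

For a fixed number of experiments, the total observed volume $M|\Omega|$ decides whether roughness is useful. When it exceeds $|S|$, the window does not affect the rate. When it is smaller, recovery depends on unique continuation of the outputs, which rough inputs destroy. The population operator does not detect this change.

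Three questions remain open. First, we do not settle the critical case $M|\Omega|=|S|$ for inputs that are not quasi-analytic. Second, we do not quantify how the constants deteriorate near the threshold, which matters at finite noise levels. Third, the proof uses the linear dependence of $g[u]$ on $u$, so nonlinear interactions need a different argument.

## References

[1] J. Apraiz, L. Escauriaza, G. Wang, and C. Zhang, *Observability inequalities and measurable sets*, J. Eur. Math. Soc., 16 (2014), pp. 2433–2475.

[2] A. Barhoumi, V. Komornik, and M. Mehrenberger, *A vectorial Ingham–Beurling theorem*, arXiv:0903.3361 (2009).

[3] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, *A zero-one law for one-shot system identification*, arXiv:2607.15832 (2026).

[4] W.-K. Chen, N. Dafnis, and G. Paouris, *Improved Hölder and reverse Hölder inequalities for Gaussian random vectors*, Adv. Math., 280 (2015), pp. 643–689.

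[5] M. V. de Hoop, N. B. Kovachki, N. H. Nelsen, and A. M. Stuart, *Convergence rates for learning linear operators from noisy data*, SIAM/ASA J. Uncertain. Quantif., 11 (2023), pp. 480–513.

[6] B. Djehiche, O. Mazhar, and C. R. Rojas, *Finite impulse response models: A non-asymptotic analysis of the least squares estimator*, Bernoulli, 27 (2021), pp. 976–1000.

[7] A. E. Ingham, *A note on Fourier transforms*, J. London Math. Soc., 9 (1934), pp. 29–32.

[8] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[9] H. J. Landau, *Necessary density conditions for sampling and interpolation of certain entire functions*, Acta Math., 117 (1967), pp. 37–52.

[10] Q. Lang and F. Lu, *Small noise analysis for Tikhonov and RKHS regularizations*, arXiv:2305.11055 (2023).

[11] H. Li, F. Lu, and S. Zhang, *A divide-and-conquer method for learning convolution kernels in operators*, arXiv:2612.50158.

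[12] F. Lu, Q. An, and Y. Yu, *Nonparametric learning of kernels in nonlocal operators*, J. Peridyn. Nonlocal Model., 6 (2024), pp. 347–370.

[13] A. W. Marcus, D. A. Spielman, and N. Srivastava, *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math., 182 (2015), pp. 327–350.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[15] S. Vessella, *A continuous dependence result in the analytic continuation problem*, Forum Math., 11 (1999), pp. 695–703.

[16] J. Wang, F. Lu, and Y. Yu, *When rough data helps: A phase transition in convergence rates for kernel recovery in integral operators*, arXiv:2606.17672 (2026).

[17] S. Zhang, X. Wang, and F. Lu, *Minimax rates for learning kernels in operators*, arXiv:2502.20368 (2025).

## Appendix A. Proof of Lemma 2.3

We work on a block of frequencies of radius $w$ and show that its determinant is rarely small. The translates of one near-null vector would force a small determinant, so the block can be inverted with loss $e^{o(w)}$. Localizing to the block produces an error of only $e^{-cw}$, which lets us join the blocks.

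Write $Vf=\sum_la_l'Z_l\hat f(l)e_l$, where $|a'_l|=|a_l|$ and $Z_l$ is $X_l$ or $X_l^*$. For $l\neq0$, $Z_l$ is a standard Gaussian $q\times p$ matrix of rank at most one. For a cube $I=[-r,r]^d$ put

$$E_j=E+jI,\qquad F_j=\{x:x+jI\subset F\}.$$

Fix $r<1/4$ so small that $q|F_2|>p|E_2|$, and that $E_1$ is short if $E$ is. If $E=\mathbb T$, the hypothesis forces $p=1$ and $q=M\ge2$.

For integers $1\le w<|k|_\infty$, let $\Lambda=\{l:|l-k|_\infty\le w\}$. Since $\Lambda\cap(-\Lambda)=\emptyset$, the $Z_l$ with $l\in\Lambda$ are independent. Put $t_l=a_l'/|a_k|$. Subadditivity of $\omega$ gives

$$\big|\log|t_l|\big|\le C+\omega(|l-k|),\qquad l\ne0.\tag{A.1}$$

Define $V_\Lambda f=\sum_{l\in\Lambda}t_lZ_l\hat f(l)e_l$, and for $f\in L^2(E_2;\mathbb C^p)$ set

$$Tf=\big(V_\Lambda f|_{F_2},\ (\hat f(l))_{l\notin\Lambda}\big),\qquad \Delta=\det(T^*T).$$

We have

$$\|Tf\|^2=\|f\|^2-\sum_{l\in\Lambda}|\hat f(l)|^2+\|V_\Lambda f\|_{F_2}^2 .$$

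Hence $T^*T$ is the identity on the orthogonal complement of the finite-dimensional space $\mathcal V=\mathrm{span}\{e_l1_{E_2}:l\in\Lambda\}\otimes\mathbb C^p$, and $\Delta$ is its determinant on $\mathcal V$. Constants in Lemmas A.2–A.5 are deterministic and independent of $k$ and $w$.

We begin with a standard form of Jensen's trace inequality.

**Lemma A.1.** *Let $P_G$ be multiplication by the indicator of a measurable set $G$. If $D$ is a Fourier multiplier with summable symbol $D_l\ge0$, then*

$$\det(1+P_GDP_G)\ge\prod_l(1+D_l)^{|G|}.$$

*Proof.* Let $(h_j)$ be an orthonormal eigenbasis of $P_GDP_G$ in $L^2(G)$. Since $\sum_l|\hat h_j(l)|^2=1$, concavity gives

$$\log(1+\langle Dh_j,h_j\rangle)\ge\sum_l|\hat h_j(l)|^2\log(1+D_l).$$

Sum over $j$ and use $\sum_j|\hat h_j(l)|^2=|G|$. ∎

The volume condition enters through the next lemma.

**Lemma A.2 (Determinant bound).** $\mathbb E\,\Delta^{-1/4}\le\exp(Cw^d\varpi(w))$.

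*Proof.* **Complex coefficients.** Let $g$ be a standard complex Gaussian vector in $\mathcal V$, independent of $Z$. The Gaussian integral formula gives

$$\Delta^{-1}=\mathbb E_g\exp\Big(\sum_{l\in\Lambda}|\hat g(l)|^2-\|V_\Lambda g\|_{F_2}^2\Big).$$

Given $g$, the $q$ components of $V_\Lambda g$ are independent complex Gaussian functions. Their covariance is the multiplier $D$ with symbol $|t_l|^2|\hat g(l)|^21_\Lambda(l)$. Therefore

$$\mathbb E_Z\exp\big(-\|V_\Lambda g\|_{F_2}^2\big)=\det(1+P_{F_2}DP_{F_2})^{-q}.$$

By Tonelli's theorem and Lemma A.1,

$$\mathbb E\,\Delta^{-1}\le\mathbb E_g\prod_{l\in\Lambda}h_l(\hat g(l)),\qquad h_l(z)=e^{|z|^2}(1+|t_l|^2|z|^2)^{-q|F_2|}.$$

We use the Gaussian Brascamp–Lieb inequality in the form of [4, Theorem 1(i)]. It states that if centered, jointly Gaussian vectors $\xi_l$ have covariance $\Sigma\le v^{-1}\mathrm{diag}(\Sigma_{ll})$, then

$$\mathbb E\prod_l h_l(\xi_l)\le\prod_l\big(\mathbb E\,h_l(\xi_l)^{1/v}\big)^v$$

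for all measurable $h_l\ge0$.

The covariance of $(\hat g(l))_{l\in\Lambda}$ is the Gram matrix of the functions $e_l1_{E_2}$, tensored with the identity of $\mathbb C^p$. It is at most the identity, and its diagonal blocks are $|E_2|$ times the identity. So the inequality applies with $v=|E_2|$, identifying $\mathbb C^p$ with $\mathbb R^{2p}$. The Gaussian factors cancel:

$$\mathbb E\,h_l(\hat g(l))^{1/v}=\frac1{(\pi v)^{p}}\int_{\mathbb C^p}(1+|t_l|^2|z|^2)^{-q|F_2|/|E_2|}\,dz=C|t_l|^{-2p}.$$

The integral is finite precisely because $q|F_2|>p|E_2|$. By (A.1), $\mathbb E\Delta^{-1}\le\exp(Cw^d\varpi(w))$. Jensen's inequality now gives the claim, and also

$$\mathbb E\Delta\ge\exp(-Cw^d\varpi(w)).\tag{A.2}$$

**Real coefficients.** We use the multi-affine dependence of determinants on rank-one terms, familiar from [13]. Let $P(Z)$ be the exterior product of the images under $T$ of an orthonormal basis of $\mathcal V$, so that $\Delta=\|P(Z)\|^2$. Each $Z_l$ enters $T$ linearly through an operator of rank at most one. Hence $P$ is affine in each $Z_l$. Its monomials are orthonormal under both the real and the complex Gaussian law. Thus $\mathbb E\Delta$ is the same in both cases, and (A.2) still holds.

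Let $Y=y_0+\sum_{i=1}^Mz_iy_i$, where the $y_i$ lie in a Hilbert space and the $z_i$ are independent standard real Gaussians. Let $y$ be the unit vector along the longest of $y_0,\dots,y_M$. The real Gaussian variable $\xi=\mathrm{Re}\langle Y,y\rangle$ satisfies $|\xi|\le\|Y\|$ and $\mathbb E\xi^2\ge\mathbb E\|Y\|^2/(M+1)$. Every real Gaussian variable, centered or not, obeys $\mathbb E|\xi|^{-1/2}\le C(\mathbb E\xi^2)^{-1/4}$. Hence

$$\mathbb E\|Y\|^{-1/2}\le C_M\big(\mathbb E\|Y\|^2\big)^{-1/4}.$$

Apply this to the $Z_l$ one at a time. At each step, regard $P$ as taking values in the $L^2$ space of the variables already integrated. We obtain $\mathbb E\Delta^{-1/4}\le C_M^{|\Lambda|}(\mathbb E\Delta)^{-1/4}$, and (A.2) finishes the proof. ∎

**Lemma A.3 (Near-null vectors).** *Let $f\in L^2(E_1;\mathbb C^p)$ satisfy*

$$\|V_\Lambda f\|_{F_1}^2+\sum_{l\notin\Lambda}|\hat f(l)|^2\le1.\tag{A.3}$$

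*Then*

$$|I|\sum_{l\in\mathbb Z^d}\log(1+|\hat f(l)|^2)\le1-\log\Delta+\sum_{l\in\Lambda}\log(1+|t_l|^2|X_l|^2).$$

*Proof.* Define $J:L^2(I)\to L^2(E_2;\mathbb C^p)$ by $Jh=h*f$. For $x\in I$ we have $F_2-x\subset F_1$, so $\|Tf(\cdot-x)\|\le1$. Thus

$$\|TJ\|_{\rm HS}^2=\int_I\|Tf(\cdot-x)\|^2\,dx\le1 .$$

Also $T^*T\le1+P_{E_2}V_\Lambda^*V_\Lambda P_{E_2}$. With $|T|=(T^*T)^{1/2}$, it follows that

$$\Delta\,\det(1+JJ^*)=\det\big(T^*T+|T|JJ^*|T|\big)\le e^{\|TJ\|_{\rm HS}^2}\det(1+V_\Lambda^*V_\Lambda)\le e\prod_{l\in\Lambda}(1+|t_l|^2|X_l|^2).$$

Finally, $\det(1+JJ^*)=\det(1+J^*J)$, and $J^*J=P_IDP_I$ with $D_l=|\hat f(l)|^2$. Apply Lemma A.1. ∎

To pass from this sum to a single coefficient, we use an elementary Turán-type estimate.

**Lemma A.4.** *For each arc of $\mathbb T$ there is $C_0\ge e$ with the following property. If $G\subset\mathbb Z$ has at most $n$ elements and $k_0\in G$, then some continuous $\chi$ supported in the arc satisfies*

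$$|\hat\chi(k_0)|=1,\qquad\hat\chi=0\ \text{ on }G\setminus\{k_0\},\qquad\|\hat\chi\|_{\ell^1}\le C_0^n .$$

*Proof.* We may assume that the arc is $[-\eta,\eta]$, that $k_0=0$, and that $|G|=n$. With $\operatorname{sinc}t=\sin t/t$, set

$$\hat\chi(j)=\operatorname{sinc}^{n+1}\Big(\frac{2\pi\eta j}{n+1}\Big)\prod_{i\in G\setminus\{0\}}\Big(1-\frac ji\Big).$$

Then $\chi$ is a differential operator applied to a spline supported in the arc. The modulus of the product is at most

$$\prod_{i=1}^{n-1}(1+2|j|/i)\le e^n(1+2|j|/n)^{n-1}.$$

Each sinc factor has modulus at most $C_\eta(1+2|j|/n)^{-1}$. So $|\hat\chi(j)|\le C^n(1+2|j|/n)^{-2}$, and summation proves the claim. ∎

Let $\mathcal G(k,w)$ be the event that

$$\log\Delta\ge-C_1w^d\varpi(w),\qquad\max_{l\in\Lambda}|X_l|\le w,\qquad|X_k|\ge e^{-rw/2}.$$

For $C_1$ large, Lemma A.2, Markov's inequality and Gaussian estimates give

$$\mathbb P(\mathcal G(k,w)^c)\le Ce^{-cw}.\tag{A.4}$$

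Put $\zeta_k=1$ if $E$ is short, and $\zeta_k=1+1/|X_k|$ if $E=\mathbb T$.

**Lemma A.5 (Local inversion).** *There is a deterministic function $0\le\ell(w)=o(w)$ such that on $\mathcal G(k,w)$, for all $f\in L^2(E_1;\mathbb C^p)$,*

$$(1+|X_k|)^2|\hat f(k)|^2\le\zeta_k^2e^{\ell(w)}\Big(\|V_\Lambda f\|_{F_1}^2+\sum_{l\notin\Lambda}|\hat f(l)|^2\Big).$$

*Proof.* By homogeneity we may assume (A.3). Lemma A.3 and (A.1) give

$$\sum_l\log(1+|\hat f(l)|^2)\le n^{d+1},\qquad n=\big\lceil(Cw^d\varpi(w))^{1/(d+1)}\big\rceil.\tag{A.5}$$

Since $\varpi$ is increasing and $\int_1^\infty\varpi(t)t^{-2}dt<\infty$, we have $\varpi(w)=o(w)$. Hence $n=o(w)$.

**Short $E$.** Treat each component of $f$ separately. Along an axis-parallel line of $\mathbb Z^d$, its coefficients are those of a function on $\mathbb T$ that vanishes on a fixed arc. Pair this function with $\chi$ from Lemma A.4. This shows that if at most $n$ coefficients on the line exceed $y$ in modulus, then none exceeds $C_0^ny$.

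Suppose the coefficient at $k$ exceeds $C_0^{(d+1)n}$. Applying the last statement in the $d$ directions in turn yields more than $n^d$ distinct coefficients exceeding $C_0^n\ge e^n$. This contradicts (A.5). So $|\hat f(k)|\le\sqrt p\,C_0^{(d+1)n}=e^{o(w)}$, and $|X_k|\le w$ gives the claim.

**The case $E=\mathbb T$.** By (A.5), at most $n$ coefficients exceed $e^n$. Let $G$ consist of their indices together with $k_0=k$, and take $\chi$ supported in an arc of $F_1$. By (A.3), $|\int (V_\Lambda f)\,\bar\chi|\le C_0^{n+1}$. Expanding this integral in frequencies and using $|t_k|=1$ gives

$$|X_k||\hat f(k)|\le C_0^{n+1}\Big(1+e^n\max_{l\in\Lambda}|t_l||X_l|\Big)=e^{o(w)}.\qquad∎$$

*Proof of Lemma 2.3.* **Localization.** We follow Ingham's product construction [7]. Let $s_i=\varpi^{-1}(i/3)$. Then $\sum_i1/s_i<\infty$, because $\int_1^\infty\varpi(t)t^{-2}dt<\infty$. Let $\rho_0$ be the convolution over $i\ge i_0$ of the uniform laws on $[-e/(2\pi s_i),e/(2\pi s_i)]^d$. Choose $i_0$ so that $\rho_0$ is supported in $I/2$. In coordinate $\nu$, at least $3\varpi(|j_\nu|)-i_0$ of the sinc factors of $\hat\rho_0(j)$ have modulus at most $1/e$. Hence $|\hat\rho_0(j)|\le Ce^{-3\varpi(|j|)}$.

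For $w\ge1/r$, let $\rho_w$ be the convolution of $\rho_0$ with $\lfloor rw\rfloor$ copies of the uniform law on $I/(2\lfloor rw\rfloor)$. This is a probability density on $I$ with $\|\rho_w\|_{L^2}\le C$. Each new factor has modulus at most $1/\pi$ when $|j|_\infty>w$, so

$$|\hat\rho_w(j)|\le Ce^{-rw-3\varpi(|j|)},\qquad|j|_\infty>w.\tag{A.6}$$

Let $f$ be as in the lemma, and put $x_l=(1+|X_l|)|\hat f(l)|$. The function $f^k=(e_k\rho_w)*f$ lies in $L^2(E_1)$ and has coefficients $\hat\rho_w(l-k)\hat f(l)$. Moreover,

$$V_\Lambda f^k=|a_k|^{-1}(e_k\rho_w)*Vf-\sum_{l\notin\Lambda}t_lZ_l\,\hat\rho_w(l-k)\hat f(l)e_l .$$

On $\mathcal G(k,w)$ we have $\zeta_k^2\le4e^{rw}$. Lemma A.5, (A.1) and (A.6) therefore give

$$x_k^2\le\frac{2\zeta_k^2e^{\ell(w)}}{|a_k|^{2}}\|(e_k\rho_w)*Vf\|_{F_1}^2+Ce^{\ell(w)-rw}\sum_le^{-4\varpi(|l-k|)}x_l^2.\tag{A.7}$$

**Joining the blocks.** Choose a deterministic integer $w_0\ge1/r$ such that

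$$Ce^{\ell(w)-rw}\sum_je^{-2\varpi(|j|)}\le\tfrac12\qquad\text{for all }w\ge w_0 .$$

Let $W_k$ be the least $w\in[w_0,|k|_\infty)$ for which $\mathcal G(k,w)$ holds, and let $B$ be the set of $k$ for which there is none. By (A.4) and the Borel–Cantelli lemma, $B$ is almost surely finite. For $k\notin B$ define

$$Q_kh=2\zeta_ke^{\ell(W_k)/2}\,1_{F_1}\cdot\big((e_k\rho_{W_k})*h\big).$$

This depends only on $h|_F$, and $\|Q_k\|_{\rm HS}^2\le C\zeta_k^2e^{\ell(W_k)}$.

The weights $v_k=e^{-\varpi(|k|/N)}$ satisfy $v_k\le e^{\varpi(|k-l|)}v_l$. Multiply (A.7), with $w=W_k$, by $v_k^2$ and sum over $k\notin B$. The last term contributes at most $\frac12\sum_lv_l^2x_l^2$. This sum is finite, because $\hat f$ is bounded and $|X_l|^2=O(\log(2+|l|))$ almost surely. Adding the terms with $k\in B$ and absorbing proves (2.1).

**Proof of (2.2).** By (A.4), $\mathbb P(W_k=w)\le Ce^{-cw}$. The events $\{W_k=w\}$ and $\{W_{k'}=w\}$ are independent unless $|k-k'|_\infty\le2w$ or $|k+k'|_\infty\le2w$. So the number of $k$ with $|k|\le n$ and $W_k=w$ has variance at most $Cn^dw^de^{-cw}$.

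Fix $s>0$. Since $\ell(w)=o(w)$, summing over $w$ shows that $\sum_{k\notin B,|k|\le n}e^{s\ell(W_k)}$ has mean $O(n^d)$ and standard deviation $O(n^{d/2})$. Chebyshev's inequality and Borel–Cantelli along powers of two give, almost surely,

$$\sum_{k\notin B,\ |k|\le n}e^{s\ell(W_k)}\le C_sn^d.\tag{A.8}$$

This proves (2.2) for short $E$.

Now let $E=\mathbb T$. If $X_k$ has real dimension at least three, then $\mathbb E\zeta_k^{5/2}<\infty$. Hölder's inequality, the strong law of large numbers and (A.8) with $s=5$ give (2.2) with $\epsilon=0$.

The only remaining case is $X_k\in\mathbb R^2$. There $\mathbb E\zeta_k^\theta<\infty$ for $0<\theta<2$, so

$$\sum_{0<|k|\le n}\zeta_k^2\le\Big(\sum_{0<|k|\le n}\zeta_k^\theta\Big)^{2/\theta}\le Cn^{2/\theta}.$$

Also $e^{\ell(W_k)}\le Cn^{1/s}$ by (A.8). Take $\theta$ close to $2$ and $s$ large. ∎

## Appendix B. Proof of Theorem 3.1

**Quasi-analytic inputs.** We use Levinson's theorem [8, Chapter VII.A]. If a finite complex measure $\mu$ on $\mathbb R$ satisfies

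$$\int_1^\infty t^{-2}\log|\mu|([t,\infty))\,dt=-\infty,$$

and its Fourier transform vanishes on an interval, then $\mu=0$.

Let $\mathcal A\phi=0$, and put $h=u_1*\phi*\rho$ for a narrow smooth mollifier $\rho$. Then $h$ vanishes near some point $x_0$, and $\sum_k|\hat h(k)|e^{\omega(|k|)}<\infty$. For a unit vector $v$, the function $t\mapsto h(x_0+tv)$ is the Fourier transform of a measure whose tail is $O(e^{-\omega(t)})$. So it vanishes identically, and $h=0$. Shrinking $\rho$ gives $u_1*\phi=0$. Thus $\phi$ is constant on $\mathbb T^d$, and Assumption 2.1 gives $\phi=0$.

From now on the inputs are not quasi-analytic. The rest of part (i) follows from the next lemma with $E=\overline S$ and $F=\Omega$.

**Lemma B.1.** *Let $E,F$ be as in Lemma 2.3 with $V=U$. Almost surely, every distribution $f$ supported in $E$ with $Uf=0$ in $F$ is constant.*

*Proof.* Apply Lemma 2.3 to the pair $(E_1,F_1)$ of Appendix A. For $h\in C_c^\infty(I)$, the smooth function $h*f$ is supported in $E_1$, and $U(h*f)=0$ on $F_1$. By (2.3), the map $h\mapsto h*f$ has rank at most $|B|$. The functionals $h\mapsto\hat h(l)$ are linearly independent on $C_c^\infty(I)$, so $\hat f$ has finite support. Then $Uf$ is a trigonometric polynomial that vanishes on an open set. Hence $a_kX_k\hat f(k)=0$ for all $k$. ∎

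**Lemma B.2.** *Let $E$ be compact and short. Let $F,O$ be disjoint nonempty open sets with $|F|>M|E|$. Almost surely, the restrictions to $O$ of the functions in*

$$\mathcal N=\{f\in L^2(F\cup O):\ \hat f(0)=0,\ Uf=0\text{ on }E\}$$

*form an infinite-dimensional space.*

*Proof.* Let $\psi\in C_c^\infty(O)$. The sequence $|a_k|e^{\varpi(|k|)}$ grows polynomially. So Cauchy–Schwarz and (2.3) for $V=U^*$ give, for all $z\in L^2(E;\mathbb C^M)$,

$$|\langle z,U\psi\rangle|^2\le C_\psi\Big(\|U^*z\|_F^2+\sum_{k\in B}|\hat z(k)|^2\Big).$$

By the Hahn–Banach and Riesz theorems, there are $\psi'\in L^2(F)$ and $y_k\in\mathbb C^M$ such that

$$\langle z,U\psi\rangle=\langle U^*z,\psi'\rangle+\sum_{k\in B}\langle\hat z(k),y_k\rangle\quad\text{for all such }z.$$

This means that $U(\psi-\psi')=\sum_{k\in B}y_ke_k$ on $E$.

Consider the space of $f\in L^2(F\cup O)$ for which $Uf$ agrees on $E$ with a trigonometric polynomial with spectrum in $B$. Its restrictions to $O$ include all of $C_c^\infty(O)$, and $\mathcal N$ has finite codimension in it. ∎

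To prove (ii), take $E$ to be a small closed neighborhood of $\overline\Omega$. Choose $F$ and $O$ disjoint and relatively compact in $S$, with $|F|>M|E|$. Any finite-dimensional subspace of $\mathcal N$ is mapped injectively, by a sufficiently narrow mollifier, to functions in $C_c^\infty(S)$ whose outputs vanish on $\Omega$. The inputs are real, so we may take real and imaginary parts. ∎

## Appendix C. Proof of Theorem 3.2

Part (ii) follows from Theorem 3.1(ii), because $\mathcal F^\beta$ is bounded and contains two distinct kernels with the same outputs.

For the upper bounds, let $t=\min(\beta,1)/4$. Extension by zero is bounded from $H^t(S)$ to $H^t(\mathbb T^d)$, since $t<1/2$. For $\|f\|_{H^\beta(S)}\le2$ and any $\kappa>0$, interpolation and Young's inequality give

$$\|f-\Pi_Nf\|\le CN^{-t}\|f\|^{1-t/\beta}\le\kappa\|f\|+C_\kappa N^{-\beta}.\tag{C.1}$$

**Upper bound in (i).** Apply Lemma 2.3 with $V=U$, $E=\overline S$ and $F=\Omega$. Consider the measures $f$ allowed there, with mean zero in the aligned case. We claim that

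$$\sum_{k\in B}|\hat f(k)|^2\le C\|Uf\|_\Omega^2.$$

Otherwise there are $f_j$ with $\sum_{k\in B}|\hat f_j(k)|^2=1$ and $\|Uf_j\|_\Omega\to0$. By (2.3), their coefficients have a common polynomial bound. A subsequence therefore converges to a nonzero distribution $f$ supported in $E$, with $Uf=0$ in $\Omega$. This limit is not constant, because $E$ is short or $f$ has mean zero. That contradicts Lemma B.1.

Hence, for each $k\in B$, $\hat f(k)$ is a bounded linear functional of $Uf|_\Omega$. Stack these functionals and the weighted operators on the right of (2.1), and multiply by a constant. This produces a Hilbert–Schmidt operator $K_N$ with

$$\|\Pi_Nf\|\le\|K_N(Uf|_\Omega)\|,\qquad\|K_N\|_{\rm HS}^2\le CN^{2\alpha+d+\epsilon}.\tag{C.2}$$

The second bound follows from (2.2) and the estimate $e^{-\varpi(|k|/N)}|a_k|^{-1}\le CN^\alpha(1+|k|/N)^{-d-1}$.

Let $\tilde\phi$ be a measurable minimizer of $\|K_N(\mathbf b-\mathcal A\psi)\|$ over $\psi$ in the compact set $\mathcal F^\beta\subset L^2(S)$. Then $\|K_N\mathcal A(\tilde\phi-\phi)\|\le2\sigma\|K_N\dot{\mathbf W}\|$. By (C.1) and (C.2),

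$$\mathcal R(\sigma)\le C\big(\sigma^2N^{2\alpha+d+\epsilon}+N^{-2\beta}\big).$$

Take $N\asymp\sigma^{-2/(2\beta+2\alpha+d)}$.

**Lower bound in (i).** Choose $\psi\in C_c^\infty((0,1)^d)$ of unit norm, with enough vanishing moments that its Fourier transform is bounded by $C\min(|\xi|^\alpha,|\xi|^{-d})$. Place $\asymp N^d$ disjointly supported copies $\psi_j=N^{d/2}\psi(N\cdot-j)$ in $S$. With $h=cN^{-\beta-d/2}$, all sums $\sum_j\pm h\psi_j$ belong to $\mathcal F^\beta$. The strong law of large numbers gives

$$\|\mathcal A\psi_j\|^2\le CN^{-2\alpha-d}\sum_k|X_k|^2\min(1,|k/N|^{-2d})\le CN^{-2\alpha}.$$

For $N$ as above, sign vectors that differ in one place give laws at bounded Kullback–Leibler divergence. Assouad's lemma [14, Chapter 2] yields $\mathcal R(\sigma)\ge cN^dh^2\asymp N^{-2\beta}$.

**Compactly supported filters.** Fix small $r,\eta>0$ and let $I=[-r,r]^d$. For large $n$, put $\nu=\lfloor r\eta n\rfloor$. Let $\chi$ be the convolution of $2\nu$ copies of the uniform density on $I/(2\nu)$, rescaled so that $\chi(0)=1$. Then $\hat\chi$ is a probability distribution on $\mathbb Z^d$, and

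$$\hat\chi(j)\le\Big(\frac{\eta n}{\pi|j|_\infty}\Big)^{2\nu}.$$

For $1\le s\le2$, the function $\varphi_s=\chi\sum_{|l|_\infty\le sn}e_l$ is real and supported in $I$. Its coefficients are $\hat\varphi_s(k)=\sum_{|k-j|_\infty\le sn}\hat\chi(j)\in[0,1]$. The bound on $\hat\chi$ gives, for large $n$,

$$\hat\varphi_s(k)\ge1-e^{-cn}\ \text{ if }|k|_\infty\le(s-\eta)n,\qquad\sum_{|k|_\infty\ge(s+\eta)n}|k|^{\beta+1}\hat\varphi_s(k)\le e^{-cn}.\tag{C.3}$$

**Proof of (iv).** For each large $n$ we construct a real mean-zero kernel with

$$\|\phi_n\|\ge c,\qquad\|\phi_n\|_{H^\beta(S)}\le Cn^\beta,\qquad\|\mathcal A\phi_n\|\le CAe^{-cn},\tag{C.4}$$

where the constants do not depend on the inputs. The two-point bound [14, Chapter 2], applied to $\pm c\,n^{-\beta}\phi_n$ with $n=\lceil C\log(2+A/\sigma)\rceil$, then proves (iv).

Put $S_j=\{x:x+jI\subset S\}$. Choose $r$ and $\eta$ so that

$$M|\Omega+2I|(1+3\eta)^d<|S_2|.$$

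Let $\mu$ be a real measure on the points of $(2n+1)^{-1}\mathbb Z^d$ in $S_1$. Set $\phi_n=\mu*\varphi_{1+\eta}$ and $h_m=u_m*\phi_n$. With $n'=\lceil(2+6\eta)n\rceil$, impose $\hat\mu(0)=0$ and

$$h_m(y)=0\qquad\text{for }m\le M,\quad y\in(\Omega+I)\cap(n')^{-1}\mathbb Z^d .$$

There are at least $|S_2|(2n+1)^d$ unknowns and at most $1+M|\Omega+2I|(n')^d$ equations. So a nonzero solution exists for large $n$. The sequence $\hat\mu$ is $(2n+1)$-periodic, and we normalize it by $\sum_{|k|_\infty\le n}|\hat\mu(k)|^2=1$. The first two bounds in (C.4) then follow from (C.3).

For the third, define the interpolant

$$\tilde h_m=(n')^{-d}\sum_yh_m(y)\,\varphi_{1+3\eta}(\cdot-y),$$

where $y$ runs over the grid of mesh $1/n'$ in $\mathbb T^d$. It vanishes on $\Omega$. Comparing Fourier coefficients gives

$$\|h_m-\tilde h_m\|_\infty\le\sum_k|\hat h_m(k)|\Big[1-\hat\varphi_{1+3\eta}(k)+\sum_{j\ne0}\hat\varphi_{1+3\eta}(k+n'j)\Big].$$

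If $|k|_\infty\le(1+2\eta)n$, then $|\hat h_m(k)|\le A$, and the bracket is at most $2e^{-cn}$ by (C.3). For the remaining $k$, the bracket is at most $Cn^d$, and the $|\hat h_m(k)|$ sum to at most $Ae^{-cn}$. This proves (C.4), with a smaller $c$.

**Proof of (iii).** For the lower bound, choose $x_0$ and $r$ with $x_0+I\subset S$, and put

$$\phi_n=n^{-1-d/2}\,\partial_1(\varphi_2-\varphi_1)(\cdot-x_0).$$

By (C.3), this kernel satisfies the first two bounds in (C.4), and its coefficients are exponentially small for $|k|_\infty\le n/2$. At the other frequencies the inputs are exponentially small. So $\|\mathcal A\phi_n\|\le Ce^{-cn}$, and the two-point bound applies.

For the upper bound we use propagation of smallness ([15]; see [1, Theorem 4]), in the following form. If a periodic function satisfies $|\partial^\gamma h|\le K^{|\gamma|+1}|\gamma|!$ for all multi-indices $\gamma$, then $\|h\|_\infty\le C\|h\|_\Omega^\theta$. Here $C$ and $\theta\in(0,1)$ depend only on $K$ and $\Omega$.

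Let $\tilde\phi$ minimize $\|\mathcal A\psi\|^2-2\langle\mathbf b,\mathcal A\psi\rangle$ over $\mathcal F^\beta$, and put $f=\tilde\phi-\phi$. Then $\|\mathcal Af\|^2\le4\sigma\|\mathcal A^*\dot{\mathbf W}\|$. Since $\mathcal A$ is Hilbert–Schmidt, the conditional mean of $\|\mathcal Af\|^2$ is at most $C\sigma$.

The coefficients of $Uf$ are $O(e^{-\tau|k|/2})$, uniformly in $f$. Hence $\|Uf\|_\infty\le C\|\mathcal Af\|^\theta$. By Borel–Cantelli, $|X_k|\ge c|k|^{-2d}$ for all $k\neq0$, so

$$\sum_{0<|k|\le N}|\hat f(k)|^2\le e^{CN}\|\mathcal Af\|^{2\theta}.$$

The zero mode vanishes in the aligned case. Otherwise $|\hat f(0)|^2\le|S|\,\|f\|^2$ with $|S|<1$, so it can be absorbed. Together with (C.1), this gives

$$\mathcal R(\sigma)\le C\big(e^{CN}\sigma^\theta+N^{-2\beta}\big).$$

Take $N=c\log(1/\sigma)$ with $c$ small. ∎

## Appendix D. Proof of Corollary 4.1

The law of the complex coefficients is invariant under changes of phase. We may therefore assume $a_k>0$ and $\Omega=(-L/2,L/2)$. Let $\phi_e$ be the even extension of $\phi$, and put $\mu=\int\phi_e$. Then $R_\phi[u]=\Phi*u$, where $\Phi$ is $\phi_e$ minus a point mass of size $\mu$ at the origin.

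Split each input into its even and odd parts, $u_m=u_m^{\rm e}+u_m^{\rm o}$. Write $X_k=(X_k'+iX_k'')/\sqrt2$ for $k>0$. The $2M$ functions $u_m^{\rm e}$ and $-iu_m^{\rm o}$ have amplitudes $a_k/\sqrt2$ and standard real Gaussian coefficient vectors

$$\big(X'_{|k|},\ \operatorname{sgn}(k)X''_{|k|}\big)\in\mathbb R^{2M}.$$

The proofs of Lemmas 2.3, B.1, B.2 and of (C.2) use independence between different pairs $\pm k$, but not the form of the relation within a pair. So they apply to this system of $2M$ inputs.

**The case $ML>\delta$.** Since $\Phi$ is even, $\Phi*u_m^{\rm e}$ and $\Phi*u_m^{\rm o}$ are the even and odd parts of the $m$th output. Both are therefore observed on $\Omega$. Take $E=[-\delta,\delta]$, so that $2M|\Omega|>|E|$. By (C.2), there is an operator $K$ with

$$\|\Pi_{2N}\Phi\|\le\|K\mathcal A\phi\|,\qquad\|K\|_{\rm HS}^2\le CN^{2\alpha+1}.$$

We have $\hat\Phi(k)=\hat\phi_e(k)-\mu$. For integer $N$, the frequencies $N<|k|\le2N$ give

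$$\sqrt{2N}\,|\mu|\le\|\Pi_{2N}\Phi\|+\|\phi_e-\Pi_N\phi_e\|.$$

Also $\|\Pi_N\phi_e\|\le\|\Pi_{2N}\Phi\|+\sqrt{2N+1}\,|\mu|$. Hence

$$\|\phi_e\|\le3\|K\mathcal A\phi\|+3\|\phi_e-\Pi_N\phi_e\|.$$

Letting $N\to\infty$ proves injectivity. The upper bound on the risk follows from (C.1) as in Appendix C. The lower bound there also carries over, because its test kernels have $\mu=0$.

**The case $ML<\delta$.** Let $E$ be a symmetric closed interval slightly larger than $\Omega$, and let $O$ be a small interval with closure in $(0,\delta)$. Choose an open set $F$, relatively compact in $(-\delta,\delta)\setminus\{0\}$ and disjoint from $O\cup(-O)$, with $|F|>2M|E|$.

Lemma B.2 gives mean-zero functions $f\in L^2(F\cup O)$ with $f*u_m^{\rm e}=f*u_m^{\rm o}=0$ on $E$ for all $m$. Their restrictions to $O$ span an infinite-dimensional space. Reflection preserves these equations. So $\phi_e=f+f(-\cdot)$ is an even null function with $\mu=0$, and it equals $f$ on $O$. Convolving with a narrow even mollifier and taking real and imaginary parts completes the proof. ∎
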